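# Capacities of population codes carried by mean, fluctuation and synchrony: scaling laws and a critical correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuronal population may receive signals through the mean of its input, the variance of the independent part of the input (fluctuation), and the variance of the shared part (synchrony). We determine, up to constants, how much of each signal the spikes of $N$ neurons can carry in a fixed time. The model is a homogeneous, all-to-all coupled, nonlinear rate model with smooth coefficients, white additive and multiplicative noise, and Poisson firing at bounded positive rates. The signals are restricted in amplitude but may vary arbitrarily fast. When the input correlation is modulated at a level of order $s$, the three Shannon capacities are of order

$$\min(N^{1/3},1/s),\qquad N^{1/3},\qquad (Ns)^{1/2}.$$

They meet at the critical correlation $s=N^{-1/3}$, above which synchrony has the largest order and the mean the smallest. The same scale decides whether the codes are independent. The mean and fluctuation codes keep the order of their capacities whatever unknown signals occupy the other two inputs. For $Ns\to\infty$, the synchrony code does so if and only if $Ns^3$ stays bounded away from zero.

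## 1. Introduction

Whether neurons signal by their rates or by their coordinated timing is an old question of neural coding. Experiments suggest that both may be used at once, since rate and synchrony can follow different features of a task [1,2]. One would like to know how much information each code can carry, and whether using one spoils the others.

Several theories address parts of this problem. Signals placed in the input variance can be followed rapidly by spiking neurons [3,4], and information measures for such signals have been calculated [5,6]. Simultaneous coding by rate and synchrony has been demonstrated in models and recordings [7,8]. For static stimuli, shared noise can make the information in mean rates saturate with population size [9,10], while stimulus-dependent covariances supply further information [11,12] (see [13] for a review).

Hasegawa [14] considered mean, fluctuation and synchrony together in a stochastic rate model. From a second-order moment approximation and an independent component analysis of numerical examples, he proposed that all three may carry independent information. He left the calculation of information measures as a challenge. To our knowledge, the dependence of the three capacities on population size and correlation has not been determined, and no condition for their independence has been proved.

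We settle both questions, up to constants, for a version of that model with Poisson spikes and a fixed observation time. No moment closure or weak-coupling approximation is used. The main difficulty is the fluctuation code. On its natural time scale $N^{-1/3}$, its signal changes the population rate by at most order $N^{-1/3}$, whereas shared noise of fixed strength changes the rate by order $N^{-1/6}$. We remove this noise by comparing how a neuron's spikes correlate with its own future and with its own past.

Section 2 gives the model, the theorems and a reduction to a single neuron. Upper bounds, lower bounds and cross-talk are treated in Sec. 3. Section 4 compares the results with earlier work, and Sec. 5 concludes. Two estimates are proved in the appendices.

## 2. Formulation

### 2.1 Adopted model

We consider $N\ge2$ neurons during a fixed time $[0,T]$. Neuron $i$ has state $x_i$ and firing rate $r_i=\phi(x_i)$, with

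$$dx_i=\Big[F(x_i)+H\Big(\frac{w}{N-1}\sum_{j\ne i}r_j+\mu(t)\Big)\Big]dt+G(x_i)\,dB_i+\sqrt{a(t)}\,dW_i+\sqrt{b(t)}\,dW_0 . \tag{1}$$

The Brownian motions $B_i,W_i,W_0$ are independent, and integrals are in the Itô sense. Given the states, the neurons emit independent Poisson spike trains $Y_i$ with intensities $r_i(t)$. The receiver observes $Y=(Y_1,\dots,Y_N)$.

The input is $\theta=(\mu,a,b)$. We call its components the *mean-driven*, *fluctuation-driven* and *synchrony-driven* inputs. They are step functions with any finite number of jumps, subject to

$$\mu_-\le\mu\le\mu_+,\qquad a_-\le a\le a_+,\qquad sb_-\le b\le sb_+ . \tag{2}$$

Here $\mu_-<\mu_+$, $0<a_-<a_+$ and $0<b_-<b_+$ are fixed, and $0<s\le1$. Random inputs are independent of the noises and initial states. The input variance and correlation of [14] are $\gamma_I=a+b$ and $S_I=b/(a+b)$, so $S_I$ is of order $s$.

We assume the following throughout.

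- **(A1)** $F$, $G$ and $\phi$ are smooth, and their derivatives of every positive order are bounded.
- **(A2)** $0<\phi_-\le\phi\le\phi_+<\infty$ and $\phi'>0$.
- **(A3)** $H$ is $C^1$ with $H'>0$ on the compact interval $w[\phi_-,\phi_+]+[\mu_-,\mu_+]$.
- **(A4)** The initial states are independent of each other and of the noises, with a common law having all moments finite.

These assumptions allow the choices $F(x)=-\lambda x$, $G(x)\propto x$ and $H(u)=u/\sqrt{1+u^2}$ of [14], for example with $w\ge0$ and $\mu_->0$. Input fluctuations enter additively, as in the moment equations of [14], and the multiplicative noise is uncorrelated, as in its calculations. We have added $\phi$, which keeps rates positive, and the spikes. If the rates were observed exactly, their quadratic variations would reveal $a$ and $b$ without error.

The constants $c,C>0$ may change from line to line. They depend on $T$ and the fixed data of the model, but never on $N$, $s$ or $\theta$. For a random variable, $V=O(\varepsilon)$ means $\|V\|_{L^p}\le C_p\varepsilon$ for every finite $p$, with the same uniformity. We write $f\asymp g$ if $c(1+g)\le1+f\le C(1+g)$.

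### 2.2 Capacities and main results

Let $I$ denote mutual information in nats. For $j\in\{\mu,a,b\}$, let $\mathcal C_j$ be the supremum of $I(j;Y)$ over laws of input $j$ and deterministic choices of the other two inputs. This is the capacity per trial when the other inputs are known. Let $\mathcal C_{\rm tot}=\sup I(\theta;Y)$, taken over all joint laws.

To measure independence, we define

$$\mathcal C_j^*=\sup_{\text{law of }j}\ \ \inf_{\text{law of the other two}}I(j;Y)\ \le\ \mathcal C_j ,$$

where the other two inputs are independent of input $j$. This is the information that can be guaranteed when the other inputs carry arbitrary signals unknown to the receiver.

**Theorem 1 (capacities).** *Under (A1)–(A4), uniformly in $N\ge2$ and $0<s\le1$,*

$$\mathcal C_\mu\asymp\min(N^{1/3},1/s),\qquad \mathcal C_a\asymp N^{1/3},\qquad \mathcal C_b\asymp(Ns)^{1/2},$$

*and $\mathcal C_{\rm tot}\asymp N^{1/3}+(Ns)^{1/2}$. Moreover, for every joint law of the inputs,*

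$$I(\mu,a;Y\mid b)\le CN^{1/3}. \tag{3}$$

**Theorem 2 (independence).** *Under the same assumptions:*

1. *$\mathcal C_\mu^*\asymp\mathcal C_\mu$ and $\mathcal C_a^*\asymp\mathcal C_a$ for all $N$ and $s$.*
2. *If $s\ge N^{-1/3}$, then $\mathcal C_b^*\asymp\mathcal C_b$.*
3. *If $s\le N^{-1/3}$, then $cNs^2-C\le\mathcal C_b^*\le C(1+N^{2/3}s)$.*

*Consequently, along any sequence with $Ns\to\infty$, we have $\mathcal C_b^*/\mathcal C_b\to0$ if and only if $Ns^3\to0$.*

The last statement follows from $Ns^2=(Ns)^{1/2}(Ns^3)^{1/2}$ and $N^{2/3}s=(Ns)^{1/2}(Ns^3)^{1/6}$. In particular, for $s\ge N^{-1/3}$, three independent senders can use the three inputs at the same time, each at the order of its own capacity.

### 2.3 Reduction to a single neuron

For a continuous *drive* $U$ with $U(0)=0$, consider

$$X_t=X_0+\int_0^tF(X)\,dt'+\int_0^tG(X)\,dB+\int_0^t\sqrt a\,dW+U(t). \tag{4}$$

The bracket $\langle\cdot\rangle$ denotes the average over $X_0,B,W$. Put

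$$\Lambda(t)=\langle\phi(X_t)\rangle,\qquad A(t)=\int_0^ta\,dt' .$$

Let $\Pi_{U,a}$ be the law of a spike train with random intensity $\phi(X_t)$. We write $\|\cdot\|_{2,t}$ for the norm of $L^2[0,t]$, and omit $t$ when $t=T$. For two drives and the same $a$, the Itô isometry and Gronwall's inequality give

$$|\Lambda(t)-\Lambda'(t)|+\langle(X_t-X'_t)^2\rangle^{1/2}\le C\big(|U(t)-U'(t)|+\|U-U'\|_{2,t}\big). \tag{5}$$

For a continuous path $M$ starting at zero, the self-consistent drive $U=U[\mu,a,M]$ is defined by

$$U(t)=\int_0^tH(w\Lambda+\mu)\,dt'+M(t). \tag{6}$$

By (5), Picard iteration gives a unique solution, which depends causally on $(\mu,a,M)$. Gronwall's inequality also gives

$$\|U[\mu,a,M]-U[\mu,a,M']\|_2\le C\|M-M'\|_2 . \tag{7}$$

From now on $M(t)=\int_0^t\sqrt b\,dW_0$, so that $\langle\cdot\rangle$ is the expectation given $\theta$ and $W_0$. The usual moment estimates show that $X_t$ and $\|U\|_\infty$ are $O(1)$, and that increments of $X$ and $U$ over a time $\delta$ are $O(\sqrt\delta)$.

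Let $P_{\theta,M}$ be the law of $Y$ in the network (1), given $\theta$ and $M$. Let $D$ denote relative entropy. The first lemma is a standard coupling argument [15].

**Lemma 1.** *Let $X_i$ solve (4) and (6) with the initial state and noises of neuron $i$. Then*

$$x_i(t)-X_i(t)=O(N^{-1/2}),\qquad \mathbb E\,D(P_{\theta,M}\,\|\,\Pi_{U,a}^{\otimes N})\le C .$$

*There is also a constant $\kappa>0$ with $\mathbb P(\langle\phi'(X_t)\rangle\ge\kappa)\ge0.95$ for all $t$.*

*Proof.* Given $\theta$ and $W_0$, the variables $\phi(X_j(t))$ are bounded and independent with mean $\Lambda(t)$. Their average over $j\ne i$ is therefore $\Lambda(t)+O(N^{-1/2})$. Subtract (4) from (1). The additive noises cancel, and the Burkholder and Gronwall inequalities give the first estimate.

The relative entropy between Poisson processes with intensities $r,r'\ge\phi_-$ is at most $\|r-r'\|_2^2/\phi_-$. By joint convexity of $D$, the expected relative entropy in the lemma is at most $C\sum_i\mathbb E\|x_i-X_i\|_2^2\le C$.

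For a large constant $\rho$, we have $\langle X_t^2\rangle\le\rho^2$ with probability at least $0.95$. On that event $\langle\phi'(X_t)\rangle\ge\frac34\min_{|x|\le2\rho}\phi'(x)$. ∎

The next lemma is proved in Appendix A. Its point is the *square* of $\|A-A'\|_\infty$. Matching the two noises by a time change would give only the first power.

**Lemma 2.** *For continuous drives $U,U'$ and inputs $a,a'$ satisfying (2),*

$$\chi^2(\Pi_{U,a}\|\Pi_{U',a'})\le C\|U-U'\|_2^2+C(1+\|U\|_\infty)^2\|A-A'\|_\infty^2 .$$

The variational formula for relative entropy, applied to $\log(d\bar P/dQ)$, gives

$$D(P\|Q)\le2D(P\|\bar P)+\log\big(1+\chi^2(\bar P\|Q)\big). \tag{8}$$

Since $1+\chi^2$ is multiplicative over products, the two lemmas yield

$$\mathbb E\,D(P_{\theta,M}\|\Pi_{U',a'}^{\otimes N})\le C+CN\,\mathbb E\big[\|U-U'\|_2^2+(1+\|U\|_\infty)^2\|A-A'\|_\infty^2\big] \tag{9}$$

whenever $(U',a')$ is a function of $(\theta,M)$.

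## 3. Calculation of the capacities

### 3.1 Upper bounds

We use the covering method of [16]. For any random variable $\xi$ and any law $Q$, one has $I(\xi;Y)\le\mathbb E\,D(P_{Y|\xi}\|Q)$. If $Q=\sum_vq_vQ_v$ is a mixture, then for every $v$,

$$D(P\|Q)\le\log(1/q_v)+D(P\|Q_v). \tag{10}$$

#### A. Mean- and fluctuation-driven inputs

Divide $[0,T]$ into $n=\lceil N^{1/3}\rceil$ windows of length $\delta=T/n$. Suppose $f$ takes values in $[f_-,f_+]$. There is a function $\tilde f$, equal to $f_-$ or $f_+$ on each window, such that

$$\sup_t\Big|\int_0^t(f-\tilde f)\,dt'\Big|\le(f_+-f_-)\delta .$$

Indeed, choose $f_+$ if the accumulated difference is nonnegative at the start of the window, and $f_-$ otherwise.

Apply this to $a$ and to the bounded function $h=H(w\Lambda+\mu)$. Set $a'=\tilde a$ and $U'=M+\int\tilde h$. For a given $M$ there are $4^n$ possible pairs $(U',a')$, and we take the uniform mixture of the laws $\Pi_{U',a'}^{\otimes N}$. As $W_0$ is independent of $\theta$, (9) and (10) give

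$$I(\mu,a;Y\mid b)\le I(\mu,a;Y\mid b,W_0)\le n\log4+C+CN\delta^2\le CN^{1/3}.$$

This proves (3), and hence $\mathcal C_\mu,\mathcal C_a\le CN^{1/3}$.

For the second bound on $\mathcal C_\mu$, fix $a$ and $b$. Then $Q=\mathbb E\,\Pi_{M,a}^{\otimes N}$ does not depend on $\mu$. For each $\mu$, the process $U$ is $M$ plus a bounded adapted drift. Girsanov's theorem and data processing give

$$1+\chi^2\big(\mathbb E\,\Pi_{U,a}^{\otimes N}\,\big\|\,Q\big)\le1+\chi^2(\text{law of }U\,\|\,\text{law of }M)\le e^{C/s}.$$

By (8), Lemma 1 and convexity, $D(\mathbb E P_{\theta,M}\|Q)\le C/s$. Thus $\mathcal C_\mu\le C/s$.

#### B. Synchrony-driven inputs

Fix $\mu$ and $a$, and now take $n=\lceil(Ns)^{1/2}\rceil$ and $\delta=T/n$. Round $M(k\delta)$ to the nearest multiple $j_k\sqrt{s\delta}$, and let $M'$ interpolate these values linearly. Then

$$\mathbb E\|M-M'\|_2^2\le Cs\delta,\qquad \mathbb E|j_{k+1}-j_k|\le C .$$

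Give $M'$ the weight $q=\prod_k\frac13\,2^{-|j_{k+1}-j_k|}$. These weights sum to one, and $\mathbb E\log(1/q)\le Cn$. With $U'=U[\mu,a,M']$ and $a'=a$, equations (7), (9) and (10) give

$$I(b;Y)\le I(b,M;Y)\le C(n+Ns\delta)\le C\big(1+(Ns)^{1/2}\big).$$

#### C. Coexistence of the three inputs

Use both approximations, each on its own grid, with $U'=M'+\int\tilde h$ and $a'=\tilde a$. The costs add, so $\mathcal C_{\rm tot}\le C(N^{1/3}+(Ns)^{1/2})$. The matching lower bound will follow from $\mathcal C_{\rm tot}\ge\max(\mathcal C_a,\mathcal C_b)$.

### 3.2 Lower bounds by pulse inputs

Our signals consist of independent uniform bits. We use the fact that $I(\sigma^1,\dots,\sigma^m;Y)\ge\sum_jI(\sigma^j;Y)$ for independent $\sigma^j$.

#### A. Mean- and fluctuation-driven inputs

One decoder serves for both codes. Set $K=100$. Let $0<\eta\le1$ and $0<\tau\le\min(1,T/4)$. A *block* is an interval $[t_0,t_1]\subset[\tau,T-\tau]$ of length $(K+1)\delta\le\tau$. We attach to it the windows

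$$I_k=[t_0+k\delta,\ t_0+(k+\eta)\delta]\quad(0\le k\le K),\qquad J_-=[t_0-\tau,t_0],\qquad J_+=[t_1,t_1+\tau].$$

Writing $Y_i(J)$ for the spike count in $J$, define

$$p_k=\frac1N\sum_i\frac{Y_i(I_k)}{\eta\delta},\qquad q_k=\frac1N\sum_i\frac{Y_i(I_k)}{\eta\delta}\cdot\frac{Y_i(J_+)-Y_i(J_-)}{\tau}.$$

Thus $p_k$ is the population rate, and $q_k$ weights each neuron by its future activity minus its past activity. For a sequence $f_0,\dots,f_K$, put $\Delta f=(f_{k+1}-f_k)_{0\le k<K}$. The spikes determine the subspace

$$\mathcal S=\operatorname{span}\{\mathbf 1,\ \Delta p,\ \Delta(p^2),\ \Delta q\}\subset\mathbb R^K .$$

Let $u(t)=U(t)-U(t_0)$ and $\alpha(t)=A(t)-A(t_0)$. Let $[f]_k$ denote the time average of $f$ over $I_k$.

**Lemma 3.** *There are constants $\tau$ and $C$, independent of $\eta$ and $\delta$, with the following property. Suppose $\nu=(N\eta\delta)^{-1/2}\le1$. Let $\mathcal E$ be the larger of the sup-norm distances of $\Delta[u]$ and $\Delta[\alpha]$ from $\mathcal S$. For every deterministic input and every block, there is an event $\Omega_0$ such that*

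$$\mathbb P(\Omega_0)\ge0.9,\qquad \mathbb E[\mathcal E\,1_{\Omega_0}]\le C(\nu+\eta\delta+\delta^{3/2}).$$

*Proof. Step 1: an expansion.* Let $\mathcal G_t$ be generated by the whole path $W_0$, by $X_0$, and by $B,W$ up to time $t$. Functions of the state written without an argument are evaluated at $X_{t_0}$. For $t$ in the block,

$$X_t-X_{t_0}=u(t)+\zeta_t+F\cdot(t-t_0)+O(\delta^{3/2}),\qquad \zeta_t=\int_{t_0}^t\big(G(X)\,dB+\sqrt a\,dW\big).$$

The process $\zeta$ is a $\mathcal G_t$-martingale. For $t\le t'\le t_1$,

$$\mathbb E[\zeta_t\zeta_{t'}\mid\mathcal G_{t_0}]=\alpha(t)+G^2\cdot(t-t_0)+O(\delta^{3/2}).$$

Consider a weight $\psi=g(X_{t_1})+\psi_0$. Here $\psi_0$ is bounded and $\mathcal G_{t_0}$-measurable. The function $g$ may depend on $W_0$, and $g,g',g''$ are uniformly bounded. Put $\omega=g(X_{t_0})+\psi_0$. Expand $\phi(X_t)$ to second order and $g(X_{t_1})$ to first order around $X_{t_0}$. Multiplying and averaging gives

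$$\begin{aligned}\big\langle(\phi(X_t)-\phi(X_{t_0}))\psi\big\rangle={}&\big(\langle\phi'\omega\rangle+\langle\phi'g'\rangle u(t_1)\big)u(t)+\big(\tfrac12\langle\phi''\omega\rangle+\langle\phi'g'\rangle\big)\alpha(t)\\&+\tfrac12\langle\phi''\omega\rangle u(t)^2+d\cdot(t-t_0)+O(\delta^{3/2}),\end{aligned} \tag{11}$$

where $d=\langle\phi'\omega F+(\frac12\phi''\omega+\phi'g')G^2\rangle=O(1)$ does not depend on $t$.

Taking $\psi=1$, we obtain

$$\Lambda(t)-\Lambda(t_0)=c_1u+c_2\alpha+c_2u^2+c_3(t-t_0)+O(\delta^{3/2}), \tag{12}$$

with $c_1=\langle\phi'\rangle$ and $c_2=\frac12\langle\phi''\rangle$.

Next put $\psi_\pm=\tau^{-1}\int_{J_\pm}\phi(X_t)\,dt$ and $\Gamma(t)=\langle\phi(X_t)(\psi_+-\psi_-)\rangle$. Given $W_0$, the process $X$ is Markov. In $\Gamma$ we may therefore replace $\psi_+$ by $g(X_{t_1})$, where $g(x)$ is the mean of $\psi_+$ when (4) is started from $x$ at time $t_1$. By (A1), the derivatives of this flow in $x$ have moments bounded independently of $U$. Hence $g,g',g''$ are uniformly bounded. Equation (11) with $\psi_0=-\psi_-$ gives

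$$\Gamma(t)-\Gamma(t_0)=d_1u+d_2\alpha+d_3u^2+d_4(t-t_0)+O(\delta^{3/2}). \tag{13}$$

*Step 2: the two equations are independent.* Both $\psi_+$ and $\psi_-$ equal $\phi(X_{t_0})+O(\sqrt\tau)$. On $J_+$, the first derivative of the flow is $1+O(\sqrt\tau)$. Since $X_{t_1}-X_{t_0}=O(\sqrt\tau)$, it follows that

$$\omega=O(\sqrt\tau),\qquad g'(X_{t_0})=\phi'(X_{t_0})+O(\sqrt\tau).$$

Reading off the coefficients in (11), we get $d_1=O(\sqrt\tau)$ and $d_2=\langle\phi'^2\rangle+O(\sqrt\tau)$. Thus

$$c_1d_2-c_2d_1=\langle\phi'\rangle\langle\phi'^2\rangle+O(\sqrt\tau).$$

We have $\langle\phi'^2\rangle\ge c_1^2$. By Lemma 1, we can therefore fix $\tau$ so small that

$$\Omega_0=\{c_1\ge\kappa,\ \ |d_1|\le1,\ \ c_1d_2-c_2d_1\ge\kappa^3/2\}$$

has probability at least $0.9$.

*Step 3: estimation.* Average (12) and (13) over $I_k$, and solve for $[u]_k$ and $[\alpha]_k$ on $\Omega_0$. Up to $O(\delta^{3/2})$, each is a linear combination of

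$$1,\quad k,\quad[\Lambda]_k,\quad[\Gamma]_k,\quad[u^2]_k .$$

The coefficients do not depend on $k$, and the last three are bounded by a constant.

Increments of $u$ within $I_k$ are $O(\sqrt{\eta\delta})$, so $[u^2]_k=[u]_k^2+O(\eta\delta)$. On $\Omega_0$, equation (12) gives $[u]_k=([\Lambda]_k-\Lambda(t_0))/c_1+O(\delta)$. As $u=O(\sqrt\delta)$,

$$[u^2]_k=c_1^{-2}\big([\Lambda]_k-\Lambda(t_0)\big)^2+O(\eta\delta+\delta^{3/2}).$$

Finally, $p_k-[\Lambda]_k$ and $q_k-[\Gamma]_k$ have $L^2$ norms at most $C\nu$. To see this, condition on the states. The summands of $p_k$ and $q_k$ are then independent, with variances at most $C/(\eta\delta)$. Because $I_k$ and $J_\pm$ do not overlap, their means are obtained by replacing counts with integrated rates. Replacing $x_i$ by $X_i$ in these means costs $O(N^{-1/2})$ by Lemma 1. So does replacing the average over $i$ by $\langle\cdot\rangle$.

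Hence, on $\Omega_0$, the sequences $[u]$ and $[\alpha]$ are combinations of $1,k,p_k,p_k^2,q_k$ up to the stated error. Applying $\Delta$ proves the lemma. ∎

**The fluctuation code.** Take $\delta=LN^{-1/3}$, and place at least $c/\delta$ disjoint blocks in $[\tau,T-\tau]$. In each block send $K$ bits $\sigma_k=\pm1$, by setting $a=a_{\sigma_k}$ on $[t_0+k\delta,t_0+(k+1)\delta)$ for $0\le k<K$. Set $a=a_-$ elsewhere. Then

$$(\Delta[\alpha])_k=\delta\,a_{\sigma_k}+O(\eta\delta).$$

**The mean code.** Take $\delta=L\max(N^{-1/3},s)$, and set $\mu=\mu_{\sigma_k}$ in the same way. By (6),

$$(\Delta[u])_k=\delta\,H(w\Lambda(t_0)+\mu_{\sigma_k})+O\big(\eta\delta+\delta^{3/2}+\sqrt{s\delta}\big).$$

In both cases the main term is a multiple of $\mathbf 1$ plus $\sigma$ times a number at least $c\delta$. For the mean code this uses (A3). By Lemma 3 and Markov's inequality, $\mathcal S$ contains a vector whose coordinates have exactly the signs $\sigma$, except with probability at most

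$$0.1+C\big((\eta L^3)^{-1/2}+\eta+\sqrt\delta+L^{-1/2}\big).$$

Choose $\eta$ small and then $L$ large. This probability is at most $1/4$ whenever $\delta$ is below a small constant. For larger $\delta$, the bounds to be proved are trivial.

A subspace of dimension at most four meets at most $(K+1)^4$ open orthants of $\mathbb R^K$, by the usual count of regions cut out by hyperplanes [17]. The spikes therefore determine a list of at most $(K+1)^4$ patterns that contains $\sigma$ with probability at least $3/4$. Fano's argument gives, for each block,

$$I(\sigma;Y)\ge K\log2-\Big(\log2+4\log(K+1)+\frac K4\log2\Big)>30 .$$

The probability estimate holds for every deterministic input, and hence for every law of the other two inputs. Summing over blocks,

$$\mathcal C_a^*\ge cN^{1/3}-C,\qquad \mathcal C_\mu^*\ge c\min(N^{1/3},1/s)-C .$$

#### B. Synchrony-driven inputs

Let $L$ be a large constant. We treat two cases together.

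- **(k)** The inputs $\mu,a$ are deterministic, $Ns\ge L$, and $\delta=(Ns)^{-1/2}$.
- **(u)** The inputs $\mu,a$ have any law independent of $b$, $Ns^2\ge L$, and $\delta=\min\big(N^{-1/3},(Ns)^{-1/2}\big)$.

In both cases $\delta$ is small, $N\delta\ge1$, $\delta\sqrt s\le N^{-1/2}$ and $Ns\delta\ge\sqrt L$.

Divide time into slots of length $2\delta$. In each slot send one bit $\sigma$ by setting $b=sb_\sigma$. Fix a slot beginning at $t_0$, with halves $I'$ and $I''$. Let $\mathcal Df$ be the average of $f$ on $I''$ minus its average on $I'$. Then $\mathcal Df=\int\varpi\,df$, where $\varpi$ is the tent function of height one on the slot.

Apply Itô's formula to $\phi(X_t)$ and condition on $W_0$. With $c_1(t)=\langle\phi'(X_t)\rangle$, we get

$$d\Lambda=\beta\,dt+c_1(t)\sqrt b\,dW_0,\qquad \beta=\big\langle\big(F\phi'+\tfrac12(G^2+a+b)\phi''\big)(X_t)\big\rangle+H(w\Lambda+\mu)\,c_1(t).$$

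The variable $\Xi=\int\varpi\,dW_0$ is centered Gaussian with variance $2\delta/3$. Since $c_1(t)-c_1(t_0)=O(\sqrt\delta)$,

$$\mathcal D\Lambda=\int\varpi\beta\,dt+c_1(t_0)\sqrt{sb_\sigma}\,\Xi+O(\delta\sqrt s).$$

In case (k), let $X^\circ,\Lambda^\circ,\beta^\circ$ belong to the system with $b\equiv0$. Gronwall's inequality gives $X-X^\circ=O(\sqrt s)$, and hence $\beta-\beta^\circ=O(\sqrt s)$. Put $m=\mathcal D\Lambda^\circ$, which is deterministic, and $d=0$.

In case (u), obtain $\tilde\beta$ from $\beta$ by freezing $X$, $\Lambda$ and $c_1$ at $t_0$ and dropping $b$. Then $\beta-\tilde\beta=O(\sqrt\delta+s)$ on the slot. Put $m=0$ and $d=\int\varpi\tilde\beta\,dt=O(\delta)$. Note that $\delta^{3/2}\le N^{-1/2}$ in this case.

By Lemma 1, the population rate $R=N^{-1}\sum_ir_i$ is $\Lambda+O(N^{-1/2})$. In both cases we conclude that

$$\mathcal DR-m=d+c_1(t_0)\sqrt{sb_\sigma}\,\Xi+O(N^{-1/2}). \tag{14}$$

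The bit $\sigma$, the variable $\Xi$ and the pair $(d,c_1(t_0))$ are mutually independent.

Let $n',n''$ be the total spike counts in $I',I''$, and define

$$\Theta=\Big(\frac{n''-n'}{N\delta}-m\Big)^2-\frac{n'+n''}{(N\delta)^2}.$$

Its expectation given the inputs and states is $(\mathcal DR-m)^2$. Squaring (14) gives

$$\mathbb E[\sigma\Theta]=\tfrac13(b_+-b_-)\,s\delta\,\mathbb E\,c_1(t_0)^2+O\big(N^{-1/2}(\|d\|_{L^2}+\sqrt{s\delta})+N^{-1}\big).$$

The error divided by $s\delta$ is at most $C(Ns\delta)^{-1/2}$ in case (k), and at most $C(Ns\delta)^{-1/2}+C(Ns^2)^{-1/2}$ in case (u). For large $L$, Lemma 1 therefore gives $\mathbb E[\sigma\Theta]\ge cs\delta$.

Every term on the right of (14) is $O((N\delta)^{-1/2})$. Together with the fourth moments of the Poisson counts, this gives $\mathbb E\Theta^2\le C(N\delta)^{-2}$. By the Pinsker and Cauchy–Schwarz inequalities,

$$I(\sigma;Y)\ge\tfrac12\,\mathbb E\big[\mathbb E(\sigma\mid Y)^2\big]\ge\frac{(\mathbb E[\sigma\Theta])^2}{2\,\mathbb E\Theta^2}\ge c(Ns\delta^2)^2 .$$

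Summing over slots yields $I(b;Y)\ge cN^2s^2\delta^3$. Thus

$$\mathcal C_b\ge c(Ns)^{1/2}-C,\qquad \mathcal C_b^*\ge c\min\big(Ns^2,(Ns)^{1/2}\big)-C .$$

These inequalities are trivial when $Ns<L$ and $Ns^2<L$, respectively. This completes the proof of Theorem 1, and of Theorem 2 except for the upper bound in part 3.

### 3.3 Cross-talk below the critical correlation

We construct a random mean input that hides every synchrony signal. Let $n=\lceil N^{1/3}\rceil$, $\delta=T/n$ and $t_k=k\delta$. We may assume that $\delta$ and $s/\delta$ are below a small constant. Otherwise $(Ns)^{1/2}\le C(1+N^{2/3}s)$, and Theorem 1 suffices.

Set $a\equiv a_-$. On $[t_k,t_{k+1})$ set $\mu=g(Z_k)$, where the $Z_k$ are independent standard Gaussian variables and

$$g=\mu_-+(\mu_+-\mu_-)\Phi ,$$

with $\Phi$ the normal distribution function. Fix any input $b$, and let $U=U[g(Z),a,M]$.

The idea is to imitate the shared noise by a small change of $Z$. Define a second sequence $Z'$, with the drive $U'=U[g(Z'),a,0]$, recursively by

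$$Z_k'=Z_k+\xi_k,\qquad \xi_k=\vartheta\operatorname{sgn}(e_k)\min(|e_k|/\delta,1),\qquad e=U-U',\quad e_k=e(t_k). \tag{15}$$

This is well defined because $e_k$ depends only on the past. The following estimate is proved in Appendix B.

**Lemma 4.** *If the constant $\vartheta\in(0,1]$ is small, and $\delta$ and $s/\delta$ are then small enough, we have*

$$\mathbb E\|e\|_2^2\le Cs\delta,\qquad \sum_{k<n}\mathbb E\,\xi_k^2\le Cs/\delta^2 .$$

Let $Q$ be the average of $\Pi_{U[g(z),a,0],a}^{\otimes N}$ over a standard Gaussian vector $z$. It does not depend on $b$.

Given $M$, the triangular map $Z\mapsto Z'$ is a bijection. Given also $Z'_0,\dots,Z'_{k-1}$, the variable $Z'_k$ has law $\mathcal N(\xi_k,1)$. Apply the chain rule for relative entropy to the pair $(Z',Y)$, and then discard $Z'$. By (9) and Lemma 4,

$$\mathbb E\,D(P_{Y|b,M}\|Q)\le\tfrac12\sum_k\mathbb E\,\xi_k^2+\mathbb E\,D(P_{\theta,M}\|\Pi_{U',a}^{\otimes N})\le C\Big(1+\frac s{\delta^2}+Ns\delta\Big).$$

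The right side is at most $C(1+N^{2/3}s)$, uniformly in $b$. It therefore bounds $I(b;Y)$ for every law of $b$. This completes the proof of Theorem 2. ∎

## 4. Discussion

### 4.1 A comparison with previous studies

**Independence.** Theorem 2 gives a precise form to the proposal of [14], and adds the requirement that the correlation be at least of order $N^{-1/3}$. The choice of coordinates also matters. The codes that separate are $\mu$, $\gamma_I(1-S_I)$ and $\gamma_IS_I$. By (3),

$$I(\mu,\gamma_I,S_I;Y)\le I(\gamma_IS_I;Y)+CN^{1/3}.$$

Thus, when $Ns^3\to\infty$, almost all of the total capacity concerns the single product $\gamma_IS_I$.

**Shared noise.** For a static signal, averaging stops improving the signal-to-noise ratio when $Ns$ is of order one [9,13]. Our bound $\mathcal C_\mu\le C/s$ expresses the same mechanism, namely noise that imitates the signal [10]. For signals that vary in time, however, the order of the mean capacity is unaffected until $s$ reaches the much larger value $N^{-1/3}$. Beyond this value, the loss in the mean code is accompanied by a gain in the synchrony code:

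$$(1+\mathcal C_\mu)\,\mathcal C_b^2\asymp N .$$

**Variance coding.** In our model, the fluctuation and mean capacities have the same order below the critical correlation. The advantage of fluctuation above it comes from its resistance to shared noise. This differs from the fast response found in [3,4] for neurons with a sharp threshold, which (A1) does not cover.

**Related methods.** The exponent $1/3$ is the familiar balance between entropy and error for Lipschitz functions [16]. The square root in $\mathcal C_b$ has a counterpart in estimating a diffusion coefficient from noisy samples [18], and $\Theta$ is a Poisson version of the pre-averaging statistic [19]. Appendix A uses the backward-equation method of weak error analysis [20]. The arguments specific to the present problem are the quadratic bound in the integrated variance (Lemma 2), the past–future decoder (Lemma 3), and the imitation of shared noise in (15).

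### 4.2 Limitations

We have not computed the constants or their growth with $T$, so the critical correlation is a scale and not a numerical value. The results concern white input noise and a homogeneous population whose individual spike trains are observed. Below the critical correlation, our upper and lower bounds on $\mathcal C_b^*$ locate the transition but do not have the same order.

## 5. Conclusion

For the spiking rate model (1) under (A1)–(A4), the capacities of the mean, fluctuation and synchrony codes in a fixed time are of order $\min(N^{1/3},1/s)$, $N^{1/3}$ and $(Ns)^{1/2}$. Three changes occur together at $s=N^{-1/3}$. Shared noise begins to reduce the mean capacity, synchrony overtakes the other two codes, and all three become usable without coordination at the order of their capacities. It would be interesting to find the corresponding laws for integrate-and-fire neurons and for colored noise.

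## Appendix A: Proof of Lemma 2

The density of observing exactly $k$ spikes, at times $0<t_1<\dots<t_k<T$, is

$$p_{U,a}=\Big\langle\prod_{j=1}^k\phi(X_{t_j})\,e^{-\int_0^T\phi(X_t)dt}\Big\rangle\ \ge\ \phi_-^ke^{-T\phi_+}.$$

Polynomial factors in $k$ will be absorbed in $C^{k+1}$. By (5),

$$|p_{U,a'}-p_{U',a'}|\le C^{k+1}\Big(\sum_j|U(t_j)-U'(t_j)|+\|U-U'\|_2\Big). \tag{A.1}$$

We claim that

$$|p_{U,a}-p_{U,a'}|\le C^{k+1}(1+\|U\|_\infty)\|A-A'\|_\infty . \tag{A.2}$$

Work with $y_t=X_t-U(t)$, so that the drive is never differentiated. Below, $F,G,\phi$ and their derivatives are evaluated at $y+U(t)$, and $\partial=\partial/\partial y$. Put

$$\mathcal L_t=F\partial+\tfrac12\big(G^2+a'(t)\big)\partial^2-\phi .$$

Let $v(t,y)$ be the expectation of $\prod_{t_j>t}\phi(X_{t_j})\exp(-\int_t^T\phi(X)\,dt')$ under the input $a'$, starting from $y_t=y$.

Away from the spike times and the jumps of $a'$, we have $\partial_tv+\mathcal L_tv=0$. At spike times $v(t_j-,\cdot)=\phi\,v(t_j,\cdot)$, and $v(T,\cdot)=1$. Differentiating the stochastic flow [21] and using (A1) shows that $v$ is smooth in $y$, with

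$$|\partial^lv|\le C^{k+1}\qquad(0\le l\le4),$$

uniformly in $U$.

Now run $y_t$ with the input $a$, and define

$$\Psi_t=\prod_{t_j\le t}\phi(X_{t_j})\,e^{-\int_0^t\phi(X)dt'},\qquad q(t)=\langle\Psi_t\,\partial^2v(t,y_t)\rangle .$$

The process $\Psi_tv(t,y_t)$ has no jumps. Itô's formula gives

$$p_{U,a}-p_{U,a'}=\frac12\int_0^T(a-a')\,q\,dt . \tag{A.3}$$

We show that $q$ has bounded variation. Between spike times, a second use of Itô's formula gives, almost everywhere,

$$\frac{dq}{dt}=\Big\langle\Psi_t\Big(\mathcal L_t\partial^2v-\partial^2\mathcal L_tv+\tfrac12(a-a')\partial^4v\Big)(t,y_t)\Big\rangle ,$$

where

$$\mathcal L_t\partial^2v-\partial^2\mathcal L_tv=\phi''v+(2\phi'-F'')\,\partial v-\big(2F'+\tfrac12(G^2)''\big)\partial^2v-(G^2)'\,\partial^3v .$$

The coefficients grow at most linearly in $X_t$, and $\langle|X_t|\rangle\le C(1+\|U\|_\infty)$. Each of the $k$ jumps of $q$ has size at most $C^{k+1}$. The total variation of $q$ is therefore at most $C^{k+1}(1+\|U\|_\infty)$. Since $A(0)=A'(0)$ and $q(T)=0$, integration by parts in (A.3) proves (A.2).

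Finally,

$$\chi^2(\Pi_{U,a}\|\Pi_{U',a'})=\sum_{k\ge0}\int_{t_1<\dots<t_k}\frac{(p_{U,a}-p_{U',a'})^2}{p_{U',a'}}\,dt_1\cdots dt_k .$$

By (A.1) and (A.2), the $k$th term is at most $C^{k+1}/k!$ times the right side of the lemma. Summation completes the proof. ∎

## Appendix B: Proof of Lemma 4

Let $\Lambda,\Lambda'$ be the mean rates for the drives $U,U'$. Define the gain $\lambda_k$ by

$$\int_{t_k}^{t_{k+1}}\big[H(w\Lambda'+g(Z_k'))-H(w\Lambda'+g(Z_k))\big]dt=\delta\lambda_k\xi_k .$$

By assumption (A3) and $|\xi_k|\le1$,

$$c\min_{|z-Z_k|\le1}g'(z)\le\lambda_k\le C .$$

When $\xi_k=0$, define $\lambda_k$ to be this lower bound. The lower bound has positive mean and is independent of $e_k$. Choose $\vartheta$ so that $\vartheta\lambda_k\le1$ always.

On window $k$, the remaining difference of the drifts is

$$\rho(t)=H(w\Lambda+g(Z_k))-H(w\Lambda'+g(Z_k)).$$

With $f_k=e_k-\delta\lambda_k\xi_k$ and $M_k=M(t_{k+1})-M(t_k)$, we have

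$$e_{k+1}=f_k+M_k+\int_{t_k}^{t_{k+1}}\rho\,dt . \tag{B.1}$$

We use the Lyapunov function $V(x)=x^2+x^4/\delta^2$, and put $v_k=\mathbb EV(e_k)$.

*Within a window.* Let $e_k^*,\rho_k^*,M_k^*$ be the suprema of $|e|$, $|\rho|$ and $|M-M(t_k)|$ on window $k$. Put $m_k=\max_{j\le k}\mathbb EV(e_j^*)$, which is finite. By (5), $|\rho(t)|\le C(|e(t)|+\|e\|_{2,t})$. Since $V(\sqrt x)$ is convex in $x$, Jensen's inequality gives

$$\mathbb EV(\rho_k^*)\le Cm_k .$$

The correction accumulated at any time in the window lies between $0$ and $e_k$. Hence

$$e_k^*\le|e_k|+M_k^*+\delta\rho_k^* . \tag{B.2}$$

As $s\le\delta$, we have $\mathbb EV(M_k^*)\le Cs\delta$. Thus $\mathbb EV(e_k^*)\le C(v_k+s\delta+\delta^2m_k)$. For small $\delta$ it follows that

$$m_k\le C\Big(\max_{j\le k}v_j+s\delta\Big). \tag{B.3}$$

*From one window to the next.* By (15), $|f_k|=|e_k|-\vartheta\lambda_k\min(|e_k|,\delta)$. Therefore

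$$V(e_k)-V(f_k)\ge\vartheta\lambda_k\min(|e_k|,\delta)\big(|e_k|+|e_k|^3/\delta^2\big)\ge\vartheta\lambda_ke_k^2 .$$

The increment $M_k$ is independent of $f_k$, and is centered Gaussian with variance at most $Cs\delta$. Expanding $V$ gives

$$\mathbb EV(f_k+M_k)\le v_k-c\,\mathbb Ee_k^2+Cs\delta+C(s/\delta)\,\mathbb Ee_k^2 .$$

The last term is absorbed by the second when $s/\delta$ is small. By convexity,

$$V(x+\delta y)\le(1-\delta)^{-3}V(x)+\delta V(y).$$

Combining these inequalities with (B.1) and (B.3), we obtain

$$v_{k+1}\le v_k-c\,\mathbb Ee_k^2+Cs\delta+C\delta\max_{j\le k}v_j . \tag{B.4}$$

Since $v_0=0$ and $n\delta=T$, the discrete Gronwall inequality gives $v_k\le Cs$, and then $m_k\le Cs$. Summing (B.4) yields $\sum_{k<n}\mathbb Ee_k^2\le Cs$. The bound on $\xi$ follows from $|\xi_k|\le|e_k|/\delta$. Finally, by (B.2),

$$\mathbb E\|e\|_2^2\le C\delta\sum_{k<n}\big(\mathbb Ee_k^2+s\delta+\delta^2s\big)\le Cs\delta .\qquad∎$$

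## References

[1] A. Riehle, S. Grün, M. Diesmann and A. Aertsen, Science **278** (1997) 1950.

[2] E. Salinas and T. J. Sejnowski, Nat. Rev. Neurosci. **2** (2001) 539.

[3] B. Lindner and L. Schimansky-Geier, Phys. Rev. Lett. **86** (2001) 2934.

[4] G. Silberberg, M. Bethge, H. Markram, K. Pawelzik and M. Tsodyks, J. Neurophysiol. **91** (2004) 704.

[5] L. A. Gatys, A. S. Ecker, T. Tchumatchenko and M. Bethge, Phys. Rev. E **91** (2015) 062707.

[6] T. Herfurth and T. Tchumatchenko, Phys. Rev. E **99** (2019) 032420.

[7] N. Masuda, Neural Comput. **18** (2006) 45.

[8] M. Lankarany, D. Al-Basha, S. Ratté and S. A. Prescott, Proc. Natl. Acad. Sci. USA **116** (2019) 10097.

[9] E. Zohary, M. N. Shadlen and W. T. Newsome, Nature **370** (1994) 140.

[10] R. Moreno-Bote, J. Beck, I. Kanitscheider, X. Pitkow, P. Latham and A. Pouget, Nat. Neurosci. **17** (2014) 1410.

[11] M. Shamir and H. Sompolinsky, Neural Comput. **16** (2004) 1105.

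[12] K. Josić, E. Shea-Brown, B. Doiron and J. de la Rocha, Neural Comput. **21** (2009) 2774; arXiv:0810.2152.

[13] R. Azeredo da Silveira and F. Rieke, Annu. Rev. Neurosci. **44** (2021) 403; arXiv:2102.00772.

[14] H. Hasegawa, *Population rate codes carried by mean, fluctuation and synchrony of neuronal firings*, Physica A **388** (2009) 499; arXiv:0706.3489.

[15] A.-S. Sznitman, *Topics in propagation of chaos*, Lecture Notes in Math. **1464** (Springer, 1991) 165.

[16] Y. Yang and A. Barron, Ann. Statist. **27** (1999) 1564.

[17] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14** (1965) 326.

[18] A. Gloter and J. Jacod, ESAIM Probab. Stat. **5** (2001) 225.

[19] J. Jacod, Y. Li, P. A. Mykland, M. Podolskij and M. Vetter, Stochastic Process. Appl. **119** (2009) 2249.

[20] D. Talay and L. Tubaro, Stochastic Anal. Appl. **8** (1990) 483.

[21] H. Kunita, *Stochastic Flows and Stochastic Differential Equations* (Cambridge University Press, 1990).
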